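\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,enumerate,cite}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{Static Control of Unknown Pure Feedback Systems with Pure State Constraints, and an Exact Feasibility Criterion for Log-Power Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tracking for unknown pure feedback systems in which the bound on each state depends on time and on the preceding states. A theorem of Mishra and Verma asserts that such constraints can be met with no feasibility condition. A linear example refutes it, and we determine what holds instead. The plants have unknown control directions, sector-bounded gains and a drift of limited, possibly superlinear, growth. One memoryless feedback, built from the constraints alone, gives bounded signals, constraint satisfaction and prescribed accuracy from every admissible initial state, for every such plant that meets an inward-pointing condition. This condition is void when the bounds on later states widen fast enough near the bound on each earlier state. For $C^1$ bounds of log-power growth the required rate is exact. If it fails, then for each initial state there is a disturbed integrator chain that no input keeps within the constraints. For bounded $C^1$ constraints and monotone plants with uniformly continuous data, the inward-pointing condition is equivalent to robust feasibility of all admissible states.
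\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{imits} on the states of a plant often depend on other states, as when the permitted speed depends on the position. Barrier Lyapunov functions \cite{tee} are the usual tool for constrained tracking. Mishra and Verma \cite{mv} applied them to unknown pure feedback systems with pure state constraints $|x_i|<\Psi_i(\bar x_i,t)$, together with neural networks, Nussbaum gains and a disturbance observer. Their Theorem~1 asserts boundedness of all signals, constraint satisfaction and a small tracking error. Its hypotheses do not relate the size of the drift to the constraints, and it is false as stated (Example~1).

Related adaptive designs for state-dependent bounds appear in \cite{liu,li}. The designs in \cite{zs,li} dispense with the feasibility test on the virtual controls, but this does not settle whether the plant can obey the constraints. Mishra and Jagtap \cite{mj} give a sufficient feasibility condition for bounded virtual and actual inputs, using known plant bounds and known signs. Barrier constructions for integrator chains are given in \cite{fa,sp}, and the obstruction caused by braking distance is discussed in \cite{kim}.

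Prescribed performance and funnel controllers need no model \cite{br,lanza}, and some need no control direction \cite{zy,bir}. They enforce a bound on the tracking error, and the other states become as large as the unknown plant requires. We know of no earlier characterization of the pure state constraints that can be enforced on an unknown plant.

Our design has three steps. We first build a large invariant tube that ignores the constraints. We then fit it inside the constraints, from the last state to the first. Finally, we nest such tubes for all signs and all plant bounds, and join their feedback laws into one. The contributions are as follows (see Table~\ref{tab}).
\begin{enumerate}
\item One static feedback gives boundedness, constraint satisfaction and prescribed accuracy from all admissible initial states, for every plant satisfying a growth condition and an inward-pointing condition (Theorem~1). The disturbances need only be bounded and measurable.
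\item For log-power bounds, we find exactly when the inward-pointing condition can be omitted (Theorem~2). As the margin $\delta_j$ of $x_j$ tends to zero, the bound on $x_{j+1}$ must tend to infinity, and the bound on $x_i$, $i\ge j+2$, must be at least of order $\delta_j^{-(i-j-1)}/\log(1/\delta_j)$.
\item For bounded $C^1$ constraints and monotone plants with uniformly continuous data, the same feedback succeeds whenever inputs that know the plant succeed robustly from all admissible states (Theorem~3).
\end{enumerate}

Several ideas are borrowed. Nested tubes underlie \cite{br,mj}. Cycling through candidate controllers goes back to M{\aa}rtensson \cite{mart}, and static laws that change sign repeatedly near a barrier appear in \cite{zy,bir}. Inward-pointing conditions come from viability theory \cite{aubin}. Lemma~2 is a barrier form of the Landau--Kolmogorov and Bernstein--Nagumo bounds on intermediate derivatives. The new parts are the fitting step of Section~III-C and the matching obstruction in Lemma~3.

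\begin{table}[h]
\centering
\caption{Comparison with earlier results}\label{tab}
\begin{tabular}{llll}
\toprule
 & Constraints & Controller & Feasibility condition\\
\midrule
\cite{br,lanza,zy,bir} & tracking error & static, model-free & not needed\\
\cite{mj} & error, virtual and actual inputs & static, known signs & sufficient\\
\cite{mv} & pure state & neural adaptive & omitted (see Example 1)\\
This paper & pure state & static, unknown signs & sufficient; necessary as in Theorems 2 and 3\\
\bottomrule
\end{tabular}
\end{table}

Section II states the problem and Section III constructs the controller. Section IV proves the theorems, Section V gives examples, and Section VI concludes. We use the following notation.
\begin{itemize}
\item $\N_m=\{1,\dots,m\}$, $\R_+=[0,\infty)$, $\bar x_i=(x_1,\dots,x_i)$, and $|x|$ is the maximum norm.
\item $\sat s=\max\{-1,\min\{1,s\}\}$ and $s_+=\max\{s,0\}$.
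\item $\langle x\rangle_i=\max\{1,|x_2|,|x_3|^{1/2},\dots,|x_i|^{1/(i-1)}\}$, with $\langle x\rangle_1=1$.
\item $\succeq$ is the lexicographic order on $\R^2$.
\end{itemize}

\section{System description and problem statement}
For $n\ge2$, consider
\begin{equation}\label{sys}
\dot x_i=F_i(t,\bar x_{i+1}),\quad i\in\N_n,\qquad x_{n+1}=u .
\end{equation}
Each unknown $F_i$ is measurable in $t$, continuous in its other arguments, and bounded on bounded sets. Solutions are meant in the sense of Carath\'eodory. In \cite{mv}, $F_i=f_i+\beta_ix_{i+1}+d_i$. We absorb the bounded Lipschitz reference $y_d$ into $F$, so that $x_1=y-y_d$ is the tracking error. The constraints are
\begin{equation}\label{con}
-\Psi_i^-(t,\bar x_{i-1})<x_i<\Psi_i^+(t,\bar x_{i-1}),\quad i\in\N_n .
\end{equation}
Here $\Psi_1^\pm$ is the smaller of the shifted output bound and the desired error envelope. Define
\begin{gather*}
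\delta_i^\pm=\Psi_i^\pm\mp x_i,\qquad \delta_i=\min\{\delta_i^+,\delta_i^-\},\qquad D_i=\{(t,\bar x_i):\delta_l>0,\ l\le i\},\qquad D_0=\R_+,\\
\Omega=D_n,\qquad N=\max\{1,|x|,1/\delta_1,\dots,1/\delta_n\},\qquad K_r=\{(t,x)\in\Omega:N\le r\}.
\end{gather*}
A point of $\Omega$ is \emph{feasible} for a plant if some input gives a solution from that point that stays in $\Omega$ forever. This input may use full knowledge of the plant and of future disturbances.

\textit{Problem Statement:} Find a feedback $u(t,x)$, independent of the plant, such that from every point of $\Omega$ the state and input are bounded and (\ref{con}) holds for all time. Determine when this is possible.

\textit{Assumption 1:} For some $\psi_0\in(0,1]$, $\Psi_i^\pm$ maps $\R_+\times\R^{i-1}$ into $[\psi_0,\infty]$, and $\Psi_1^\pm$ is bounded. For every $R\ge1$, $\min\{\Psi_i^\pm,R\}$ is Lipschitz on $\R_+\times[-R,R]^{i-1}$.

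We write $\Psi^\pm_{i,R}$ for this truncation composed with the projection of $\bar x_{i-1}$ onto the cube. It is bounded and globally Lipschitz. By Assumption~1, $\Omega$ is open and $K_r$ is closed in $\R_+\times\R^n$, and $N$ is locally Lipschitz on $\Omega$.

\textit{Remark 1:} Suppose $\Psi_i(\bar x_i,t)\ge\psi_0$ is Lipschitz, with constant less than one in $x_i$. Then $|x_i|<\Psi_i(\bar x_i,t)$ has the form (\ref{con}), where $\Psi_i^\pm$ is the fixed point of the contraction $s\mapsto\Psi_i(\bar x_{i-1},\pm s,t)$. \eop

\textit{Definition 1:} Level $j\in\N_{n-1}$ is \emph{steerable} if there is a continuous nonincreasing $\omega:(0,\epsilon_0]\to(0,\infty)$ such that
\begin{equation}\label{grow}
\int_0^{\epsilon_0}\omega=\infty,\qquad \Psi_i^\pm\ge\frac{\omega(\delta_j)}{\delta_j^{\,i-j-2}}\ \text{ on }D_{i-1}\cap\{\delta_j\le\epsilon_0\},\quad j+2\le i\le n .
\end{equation}
Otherwise it is \emph{rigid}. A steerable level is \emph{wide} if $\Psi_{j+1}^\pm\to\infty$ uniformly on $D_j$ as $\delta_j\to0$, and \emph{narrow} if not.

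This classification depends only on the constraints. Level $n-1$ is always steerable, with $\omega(\delta)=1/\delta$.

\textit{Assumption 2:} There are unknown $\sigma\in\{\pm1\}^n$ and $M\ge1$ such that, for $(t,x)\in\Omega$ and $u\in\R$, one can write $F_i=\sigma_ib_ix_{i+1}+w_i$ with functions $b_i,w_i$ satisfying
\begin{align}
&1/M\le b_i\le M, && |w_i|\le M\langle x\rangle_i^{\,i-1/M}\quad(i<n),\label{a2}\\
&1/M\le b_n, && |w_n|\le M(1+|x|)^M.\label{a2n}
\end{align}

Condition (\ref{a2}) allows dead zones and every drift of linear growth. For bounded constraints, it holds whenever $F_1,\dots,F_{n-1}$ are bounded on $\Omega$.

Where $\delta_j^\pm$ is finite, let $E_j^\pm(t,\bar x_{j+1})$ be its lower right Dini derivative in the direction $(1,F_1,\dots,F_j)$. Then $\dot\delta_j^\pm=E_j^\pm$ almost everywhere (a.e.) along solutions. For $C^1$ bounds,
\begin{equation}\label{E}
E_j^\pm=\frac{\partial\Psi_j^\pm}{\partial t}+\sum_{l<j}\frac{\partial\Psi_j^\pm}{\partial x_l}F_l\mp F_j .
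\end{equation}

\textit{Assumption 3:} With the same $\sigma$ and $M$, the following hold on $\Omega$ for both signs.
\begin{enumerate}[a)]
\item If level $j$ is rigid, then $\delta_j^\pm\le1/M$ implies $E_j^\pm\ge1/M$.
\item If level $j$ is narrow, then $\delta_j^\pm\le1/M$ and $\delta_{j+1}^{\mp\sigma_j}\le1/M$ imply $E_j^\pm\ge1/M$.
\end{enumerate}

Thus at a rigid level every admissible $x_{j+1}$ must move $x_j$ inward. At a narrow level only the most favourable values must do so. At a wide level nothing is required. Assumptions 2 and 3 remain true when $M$ is increased.

The next lemma turns the integral in (\ref{grow}) into a family of gains.

\textit{Lemma 1:} Let $\omega$ be as in Definition~1, $0<\epsilon\le\min\{1,\epsilon_0\}$ and $\kappa>0$. There are $\eta\in(0,\epsilon/2)$ and bounded Lipschitz functions $\theta_0,\dots,\theta_n:\R\to\R_+$, vanishing on $[\epsilon,\infty)$, with these properties.
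\begin{enumerate}[i)]
\item $\theta_0\le1$, with equality on $(-\infty,2\eta]$.
\item For $k<n$, $\theta_k$ is piecewise $C^1$, $\theta_k\le\theta_{k+1}$ and $|\theta_k'|\le(n+1)\theta_{k+1}$.
\item $\theta_k^2\le\theta_{k-1}\theta_{k+1}$ for $0<k<n$, and $\theta_a\le\theta_k^{a/k}$ for $1\le a\le k$.
\item $\theta_k(\delta)\le\kappa\,\omega(\delta)\delta^{1-k}$ for $k\ge1$ and $0<\delta\le\epsilon$.
\end{enumerate}

\textit{Proof:} Using the positive Stieltjes measure $d(-\omega)$, put
\[
g_k(\delta)=\kappa\int_{(0,\epsilon]}(s-\delta)_+^{\,n+1-k}s^{-n}\,d(-\omega)(s),\qquad\delta>0 .
\]
For $k<n$ we have $g_k'=-(n+1-k)g_{k+1}$, and $g_k\le g_{k+1}$ because $\epsilon\le1$. H\"older's inequality gives $g_k^2\le g_{k-1}g_{k+1}$ and $g_a\le g_0^{1-a/k}g_k^{a/k}$. For $k\ge1$ the integrand is at most $\delta^{1-k}$ and vanishes for $s\le\delta$, so $g_k\le\kappa\omega(\delta)\delta^{1-k}$. For $2\delta\le\epsilon$,
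\[
g_1(\delta)\ge\kappa2^{-n}\big(\omega(2\delta)-\omega(\epsilon)\big).
\]
Hence $g_0(\delta)=(n+1)\int_\delta^\epsilon g_1\to\infty$ as $\delta\to0$. Choose $\eta$ with $g_0(2\eta)=1$ and set $\theta_k(\delta)=g_k(\max\{\delta,2\eta\})$. Since each $g_k$ is nonincreasing, all claims follow. \eop

\section{Robust static controller}
\subsection{Tubes for the state variables}
An \emph{$(M,\sigma)$-motion} is a locally absolutely continuous curve, with graph in $\Omega$, that has two properties a.e. First, $\dot x_i=\sigma_ib_ix_{i+1}+w_i$ for $i<n$, with $b_i,w_i$ as in (\ref{a2}). Second, Assumption~3 holds with $\dot\delta_j^\pm$ in place of $E_j^\pm$. This notion refers to no particular plant.

A \emph{tube} is a family of bounded, globally Lipschitz \emph{walls} $\alpha_i^\pm:\R_+\times\R^{i-1}\to\R$, $i\in\N_n$, with $\inf(\alpha_i^+-\alpha_i^-)>0$. We associate with it
\begin{equation}\label{hs}
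h_i^\pm=\pm(x_i-\alpha_i^\pm),\qquad h=\max_{i,\pm}h_i^\pm,\qquad S=\{h\le0\},\qquad s_i=\sat\frac{2x_i-\alpha_i^+-\alpha_i^-}{\alpha_i^+-\alpha_i^-}.
\end{equation}
Each $s_i$ is globally Lipschitz.

\textit{Note:} Two absolutely continuous functions have equal derivatives a.e.\ on the set where they agree. We use this to differentiate maxima, minima and saturations.

\textit{Proposition 1:} Let Assumption~1 hold. For all $M,r\ge1$ and all $\sigma$ there are a tube, $r'\ge r$ and $\gamma>0$ such that $K_r\subset S\subset K_{r'}$ and, a.e.\ along every $(M,\sigma)$-motion,
\begin{equation}\label{prop}
i<n,\quad 0\le h_i^\pm=h\le\gamma\quad\Longrightarrow\quad\dot h_i^\pm\le-\gamma .
\end{equation}

The proof takes the next two subsections. Replacing $x_i$ by $\sigma_1\cdots\sigma_{i-1}x_i$, and exchanging $\Psi_i^+$ and $\Psi_i^-$ where the sign changes, we may assume $\sigma_i=1$ for $i<n$. Call level $i<n$ of a tube \emph{repelling} if, for some $\gamma>0$, a.e.\ along every motion,
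\begin{equation}\label{rep}
\max_{l\le i}\max\{h_l^+,h_l^-\}\le\gamma,\quad h_i^+\ge-\gamma,\quad h_{i+1}^+\le\gamma\quad\Longrightarrow\quad\dot h_i^+\le-\gamma,
\end{equation}
and the same holds with the superscripts exchanged. This persists when $\gamma$ is reduced, and it implies (\ref{prop}). The constructions are symmetric under $x\mapsto-x$, so we check the upper walls only.

\subsection{An outer tube}
Put $c_1=\max\{r,\sup\Psi_1^+,\sup\Psi_1^-\}$, $c_2=1$, $c_{i+1}=c_i^2/(64M^2c_{i-1})$ and $R_i=c_iR^{i-1}$. Define
\[
A_1^\pm=\pm3R_1,\qquad A_i^\pm=R_i\Big(\pm2+\sat\frac{x_{i-1}}{4R_{i-1}}\Big)\quad(i\ge2),
\]
so that $R_i\le\pm A_i^\pm\le3R_i$.

\textit{Lemma 2:} For large $R$, all $R_i\ge r$, and for $2\le i<n$, a.e.\ along every motion,
\[
|x_l|<4R_l\ (l\le i),\quad x_i\ge R_i/2,\quad x_{i+1}\le4R_{i+1}\quad\Longrightarrow\quad\dot x_i-\dot A_i^+\le-1 .
\]

\textit{Proof:} Under the premise, (\ref{a2}) gives $|w_l|=o(R^l)$ for $l\le i$, uniformly as $R\to\infty$. Therefore
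\[
\dot A_i^+=\frac{R_i\,\dot x_{i-1}}{4R_{i-1}}\ge\frac{c_i^2R^i}{8Mc_{i-1}}-o(R^i),\qquad
\dot x_i\le4MR_{i+1}+o(R^i)=\frac{c_i^2R^i}{16Mc_{i-1}}+o(R^i).
\]
The resulting upper bound for $\dot x_i-\dot A_i^+$ tends to $-\infty$. \eop

Fix such an $R$. All levels $i<n$ of the tube $A$ are repelling with $\gamma=1/2$. For level 1 this is vacuous, because $|x_1|<R_1$ on $\Omega$.

\subsection{Fitting the tube inside the constraints}
Call a tube \emph{$j$-fitted} if
\begin{enumerate}
\item[(T1)] all its levels $i<n$ are repelling, and $K_r\subset S$;
\item[(T2)] $\alpha_i^\pm=A_i^\pm$ for $i<j$, and $|\alpha_j^\pm|\le3R_j$;
\item[(T3)] for some $\nu>0$, $\delta_i\ge\nu$ for all $i\ge j$ at every point of $S$ with $(t,\bar x_{j-1})\in D_{j-1}$.
\end{enumerate}
A 1-fitted tube proves Proposition~1, since its walls are bounded and its margins are at least $\nu$. We construct $j$-fitted tubes for $j=n,\dots,1$. In each step, hats mark the new tube.

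Let $B=1+4\max_iR_i$ and $\epsilon_*=\min\{1/M,1/r,\psi_0/2\}$. In step $j$, write
\[
Q=\{|x_l|<4R_l,\ l\le j\},\qquad\tilde\delta^\pm=\Psi^\pm_{j,B}\mp x_j .
\]
On $Q$, $\min\{\tilde\delta^\pm,1\}=\min\{\delta_j^\pm,1\}$. Every step \emph{clips} level $j$, with some $\eta\in(0,\epsilon_*/2]$:
\begin{equation}\label{clip}
\hat\alpha_j^\pm=\pm\min\{|A_j^\pm|,\Psi^\pm_{j,B}-\eta\},\qquad\text{so that}\qquad\hat h_j^\pm=\max\{h_j^\pm,\eta-\tilde\delta^\pm\}.
\end{equation}
Clipping keeps $K_r$ in the tube and gives $\delta_j\ge\eta$ on it. At the other levels it only strengthens the premise of (\ref{rep}).

\noindent\textbf{Step $n$:} Clip level $n$ of the tube $A$. The result is $n$-fitted.

\noindent\textbf{Step $j$, rigid level:} Take a $(j+1)$-fitted tube with constant $\gamma$, clip level $j$, and put $\hat\gamma=\min\{\gamma,\eta\}$. Only (\ref{rep}) at level $j$ needs proof. Its premise places the state in $Q$. Where $\hat h_j^+=h_j^+$, the old implication applies. Elsewhere $\hat h_j^+=\eta-\delta_j^+$ and $\delta_j^+\le2\eta\le1/M$, so Assumption~3a) gives $\dot{\hat h}_j^+\le-1/M$.

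\noindent\textbf{Step $j$, steerable level:} Take a $(j+1)$-fitted tube with constants $\gamma$ and $\nu$. We deform its later walls in a thin layer along the bound on $x_j$.

\textit{1) The new walls.} Let $V$ bound $|w_j|+|\dot\Psi^\pm_{j,B}|$ along motions in $Q$. Put $H=B+M(V+1)$, $\mu=\min\{1/M,\psi_0\}/4$, $\lambda=\frac12(1+\sat(2x_j/\psi_0))$ and
\[
\tau^\pm=\lambda\,(2\mu-\Psi^-_{j+1,H})+(1-\lambda)(\Psi^+_{j+1,H}-2\mu)\pm\mu .
\]
On $Q$, every $x_{j+1}\in[\tau^-,\tau^+]$ has $\delta_{j+1}\ge\mu$. Let $\bar\alpha=1+\max_{i,\pm}\sup|\alpha_i^\pm|$, and let $\ell\in(0,2\mu]$ be a lower bound for all $\alpha_i^+-\alpha_i^-$.

Take $\eta$ and $\theta_k$ from Lemma~1, with $\epsilon\le\min\{\epsilon_*,\epsilon_0\}$ and $\kappa$ still free. Evaluate every $\theta_k$ at $\delta=\min\{\tilde\delta^+,\tilde\delta^-\}$. Clip level $j$ by (\ref{clip}), and define recursively
\begin{align}
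\hat\alpha_{j+1}^\pm&=(1-\theta_0)\alpha_{j+1}^\pm+\theta_0\tau^\pm,\label{w1}\\
\hat\alpha_{j+k+1}^\pm&=\alpha_{j+k+1}^\pm+C_k\theta_k\,(\pm1-3\hat s_{j+k}),\qquad1\le k<n-j,\label{w2}
\end{align}
with constants $C_k\ge1$. These walls are bounded and globally Lipschitz. Their widths are at least $\ell$ in (\ref{w1}) and $\ell+2\theta_k$ in (\ref{w2}). For $i>j$, write $\Delta_i^\pm=\hat\alpha_i^\pm-\alpha_i^\pm$.

\textit{2) Speed of the walls.} Let $1\le k<n-j$. We claim that there is $L_k\ge1$, independent of $\epsilon$, $\kappa$ and $C_k,C_{k+1},\dots$, such that
\begin{equation}\label{est}
\max_{j<l\le j+k}|\Delta_l^\pm|+|\dot\Delta_{j+k}^\pm|\le L_k\theta_k,\qquad|\dot\alpha_{j+k}^\pm|+|w_{j+k}|\le L_k(1+\theta_k)
\end{equation}
a.e.\ along motions, at times when $\hat h_l^\pm\le1$ for all $l\le j+k$. We argue by induction on $k$, and write $\lesssim$ for an inequality up to a constant with this independence.

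We have $|x_l|\lesssim1$ for $l\le j+1$. Hence $|\dot x_l|\lesssim1$ for $l\le j$, $|\dot\delta|\lesssim1$, and $|\dot\theta_a|\lesssim\theta_{a+1}$. Also $|x_{j+a+1}|\lesssim1+\theta_a$ for $1\le a<k$. For $1\le m\le k$, (\ref{a2}) and Lemma~1 iii) give
\[
|w_{j+m}|\lesssim1+\sum_{1\le a<m}\theta_a^{(j+m)/(j+a)}\lesssim1+\theta_m,
\]
because $a(j+m)\le m(j+a)$. Thus $|\dot x_{j+m}|\lesssim1+\theta_m$ for $m<k$. The old walls are globally Lipschitz, so the second part of (\ref{est}) follows. By (\ref{w1}) and (\ref{w2}), $|\Delta_l^\pm|\lesssim\theta_{l-j-1}\le\theta_k$.

It remains to bound $\dot\Delta_{j+k}^\pm$. For $k=1$, $\Delta_{j+1}^\pm=\theta_0(\tau^\pm-\alpha^\pm_{j+1})$, so $|\dot\Delta_{j+1}^\pm|\lesssim\theta_1+\theta_0\le2\theta_1$. For $k\ge2$, the induction hypothesis, the width bounds and the quotient rule give $|\dot{\hat s}_{j+k-1}|\lesssim(1+\theta_{k-1})/(1+\theta_{k-2})$. Since $\theta_{k-1}^2\le\theta_{k-2}\theta_k$,
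\[
|\dot\Delta_{j+k}^\pm|\lesssim\theta_k+\frac{\theta_{k-1}(1+\theta_{k-1})}{1+\theta_{k-2}}\le3\theta_k .
\]
This proves (\ref{est}).

\textit{3) Choice of constants.} For $k=1,\dots,n-j-1$ in turn, put
\[
e_k=\frac{\gamma}{2L_k},\qquad C_k=\frac{\bar\alpha}{e_k}+M\Big(2L_k+\frac{L_k+1}{e_k}\Big).
\]
Next choose $\kappa>0$ with $16C_k\kappa\le1$ for all these $k$. Since $\omega(0+)=\infty$, we can choose $\epsilon$ with $\omega(\epsilon)\ge4\bar\alpha$. If level $j$ is wide, we also take $\epsilon$ so small that $\Psi_{j+1}^\pm\ge H$ on $D_j\cap\{\delta_j\le\epsilon\}$. Finally, let $\hat\gamma=\min\{\gamma/2,\ell/6,\eta\}$. Note that $\hat\gamma\le\mu$.

\textit{4) Levels $i=j+k$ with $j<i<n$ are repelling.} Assume the premise of (\ref{rep}) for the new tube. Then $\hat s_i\ge1-2\hat\gamma/\ell\ge2/3$, so $\Delta_{i+1}^+\le-C_k\theta_k\le0$.

Suppose $\theta_k\le e_k$. By (\ref{est}), the walls of levels $j+1,\dots,i$ have moved by at most $\gamma/2$. Also $h_{i+1}^+\le\hat h_{i+1}^+$. So the premise of (\ref{rep}) holds for the old tube, and
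\[
\dot{\hat h}_i^+=\dot h_i^+-\dot\Delta_i^+\le-\gamma/2 .
\]
Suppose instead $\theta_k>e_k$. Then $x_{i+1}\le\bar\alpha-C_k\theta_k\le-M(2L_k\theta_k+L_k+1)$, and (\ref{est}) gives
\[
\dot{\hat h}_i^+=b_ix_{i+1}+w_i-\dot\alpha_i^+-\dot\Delta_i^+\le-1 .
\]

\textit{5) Levels $i\le j$ are repelling.} For $i<j$ only the clipping matters. For $i=j$, the premise places the state in $Q$ and gives $x_j\ge\psi_0-2\eta\ge\psi_0/2$. Hence $\lambda=1$ and $\tau^+=3\mu-\Psi^-_{j+1,H}<0$. By (T2) and (\ref{w1}), $x_{j+1}\le4R_{j+1}$. Where $\hat h_j^+=h_j^+$, necessarily $j\ge2$, and Lemma~2 applies.

Elsewhere $\hat h_j^+=\eta-\delta_j^+$ and $\delta_j^+\le2\eta$. Then $\theta_0=1$, so $x_{j+1}\le4\mu-\Psi^-_{j+1,H}$. If $\Psi_{j+1}^-\ge H$, then $x_{j+1}\le-M(V+1)$ and $\dot\delta_j^+\ge1$. If $\Psi_{j+1}^-<H$, then the level is narrow and $\delta_{j+1}^-\le4\mu\le1/M$. Assumption~3b) now gives $\dot\delta_j^+\ge1/M$.

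\textit{6) The inclusions.} On $K_r$ we have $\delta\ge\epsilon$, so all $\theta_k$ vanish and $K_r\subset\hat S$. Thus (T1) and (T2) hold.

For (T3), take a point of $\hat S$ with $(t,\bar x_{j-1})\in D_{j-1}$. There $\delta_j\ge\eta$. If $\delta_j\ge\epsilon$, the point lies in $S$, and the old property (T3) applies.

Let $\delta_j<\epsilon$, so that $\delta=\delta_j$. Every $x_{j+1}\in[\alpha_{j+1}^-,\alpha_{j+1}^+]$ can be completed to a point of $S$, and hence has margin at least $\nu$. By (\ref{w1}) and convexity, $\delta_{j+1}\ge\min\{\nu,\mu\}$. For $k=1,\dots,n-j-1$ in turn, the preceding margins are positive, so (\ref{grow}) gives
\[
\Psi_{j+k+1}^\pm\ge W_k:=\omega(\delta)\delta^{1-k}\ge4\bar\alpha .
\]
By (\ref{w2}) and Lemma~1 iv), $|x_{j+k+1}|\le\bar\alpha+4C_k\kappa W_k\le W_k/2$. Hence $\delta_{j+k+1}\ge2$. The new tube is $j$-fitted, and Proposition~1 is proved. \eop

\subsection{Controller design}
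Choose any $r_0\ge1$ and any bounded, locally Lipschitz nominal law $u_0(t,x)$, for example $u_0=0$. Let $\sigma^1,\sigma^2,\dots$ run through $\{\pm1\}^n$ with period $2^n$, and put $r_1=r_0+3$.

For $k=1,2,\dots$, apply Proposition~1 with $(M,r,\sigma)=(k,r_k,\sigma^k)$. This gives a tube with $K_{r_k}\subset S_k\subset K_{r_k'}$. Put $r_{k+1}=r_k'+4$. Let $s_n^k$ be the function $s_n$ of this tube, and let $V_k$ bound its wall speeds $|\dot\alpha_n^\pm|$ along $(k,\sigma^k)$-motions in $K_{r_k'+1}$. Define
\begin{gather*}
U_k=k\big[1+V_k+k(2+r_k')^k\big],\\
\chi_0=\big(1-\dist(N,[1,r_0])\big)_+,\qquad\chi_k=\big(1-\dist(N,[r_k-1,r_k'+1])\big)_+ .
\end{gather*}
The control law is
\begin{equation}\label{u}
u=\chi_0u_0-\sum_{k\ge1}\chi_k\,\sigma_n^k\,U_k\,s_n^k .
\end{equation}
At each point at most one of $\chi_0,\chi_1,\dots$ is nonzero. The law is locally Lipschitz on $\Omega$ and equals $u_0$ on $K_{r_0}$. It does not depend on $F$, $M$ or $\sigma$.

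\section{Boundedness, tracking and feasibility}
\noindent\textbf{Theorem 1:} Let Assumptions 1--3 hold, and apply (\ref{u}) to (\ref{sys}). From every $(t_0,x_0)\in\Omega$ a solution exists. Every maximal solution is defined on $[t_0,\infty)$ and has the following properties.
\begin{enumerate}[i)]
\item The state and the input are bounded.
\item The constraints (\ref{con}) hold with a uniform margin: $\inf_{t\ge t_0}\delta_i>0$ for all $i$.
\item The tracking error satisfies $-\Psi_1^-(t)<y(t)-y_d(t)<\Psi_1^+(t)$ for all $t\ge t_0$.
\end{enumerate}
The bounds in i) and ii) depend on the plant and the initial point only through $M$ and $N(t_0,x_0)$.

\noindent\textbf{Proof i).} Local existence follows from Carath\'eodory's theorem. Let $k_0$ be the least integer with $k_0\ge M$ and $r_{k_0}\ge N(t_0,x_0)$. Choose $k\in[k_0,k_0+2^n)$ with $\sigma^k=\sigma$. The solution is a $(k,\sigma^k)$-motion that starts in $S_k$. We show that it stays there.

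Let $h$ and $\gamma$ belong to the $k$th tube. If $h$ becomes positive, there are $t_1<t_2$ with $h(t_1)=0$ and $0<h\le\gamma$ on $(t_1,t_2)$. After reducing $t_2$, only those $h_i^\pm$ that vanish at $t_1$ can equal $h$ on this interval. Where $h=h_i^\pm$ with $i<n$, (\ref{prop}) gives $\dot h\le-\gamma$ a.e.

Suppose $h_n^\pm(t_1)=0$. The set $\{N<r_k\}$ is open and lies in $S_k$, so $r_k\le N\le r_k'$ at $t_1$. After reducing $t_2$ again, $\chi_k=1$ on $(t_1,t_2)$. Where $h=h_n^\pm>0$ we have $s_n^k=\pm1$, so $\sigma_nu=\mp U_k$. By (\ref{a2n}), a.e.\ on this set,
\[
\dot h\le-U_k/k+k(2+r_k')^k+V_k=-1 .
\]
Thus $\dot h<0$ a.e.\ on $(t_1,t_2)$, which is a contradiction.

The solution therefore stays in the closed set $K_{r_k'}\subset\Omega$, on which $|x|\le r_k'$. Hence it is global, and $|u|\le\max\{\sup|u_0|,U_1,\dots,U_k\}$.

\noindent\textbf{Proof ii).} On $K_{r_k'}$, every $\delta_i$ is at least $1/r_k'$.

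\noindent\textbf{Proof iii).} This follows from ii) with $i=1$. \eop

Any bounded Lipschitz constraints can be made wide by relaxing them in thin layers.

\noindent\textbf{Corollary 1:} Let $\Phi_i^\pm(t,\bar x_{i-1})\ge\psi_0$ be bounded and Lipschitz, and let $0<\varepsilon\le1$. There is one static feedback with the following properties, for every initial state strictly within these bounds and every plant satisfying Assumption~2 on the set $\Omega$ defined by (\ref{relax}). The state and input are bounded, and $-\Phi_1^-<x_1<\Phi_1^+$ always. Moreover, $-\Phi_i^-<x_i<\Phi_i^+$ at every time at which $x_1,\dots,x_{i-1}$ lie at least $\varepsilon$ inside their bounds.

\noindent\textbf{Proof.} Put $\rho_0(\delta)=(\log(\varepsilon/\delta))_+$ and $\rho_k(\delta)=((\varepsilon/\delta)^k-1)_+$ for $k\ge1$, all with value $\infty$ for $\delta\le0$. Define recursively
\begin{equation}\label{relax}
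\Psi_i^\pm=\Phi_i^\pm+\sum_{j<i}\rho_{i-j-1}(\delta_j).
\end{equation}
Each $\min\{\rho_k,R\}$ is Lipschitz and vanishes for $\delta\ge1$, so Assumption~1 follows by induction on $i$. Every level is wide, with $\epsilon_0=\varepsilon/2$ and $\omega(\delta)=\varepsilon^n/(2\delta)$. Hence Theorem~1 applies. At the times in question, the sum in (\ref{relax}) vanishes. \eop

We now show that the hypotheses on the levels are needed.

\textit{Definition 2:} Constraints satisfying Assumption~1 are of \emph{log-power type} if each $\Psi_i^\pm$ is finite and $C^1$ on $D_{i-1}$, and there are $C\ge1$ and pairs $\pi_{ij}=(p_{ij},q_{ij})\succeq(0,0)$, $j<i$, such that on $D_{i-1}$, for $i\ge2$,
\begin{equation}\label{lp}
C^{-1}\max_{j<i}\omega_{ij}\le\Psi_i^\pm\le C\prod_{j<i}\omega_{ij},\qquad\omega_{ij}=\check\delta_j^{-p_{ij}}\log^{q_{ij}}(1/\check\delta_j),\qquad\check\delta_j=\min\{\delta_j,\tfrac12\}.
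\end{equation}

Bounded $C^1$ constraints are the case in which every $\pi_{ij}=(0,0)$. In general, level $j$ is steerable exactly when $\pi_{ij}\succeq(i-j-1,-1)$ for all $i\ge j+2$. For sufficiency, take for $\omega$ a small multiple of $1/(\delta\log(1/\delta))$. For necessity, evaluate (\ref{grow}) and (\ref{lp}) where $x_l=0$ for $l\ne j$. This gives $\omega(\delta)=O(\delta^{i-j-2}\omega_{ij})$, which is integrable if $\pi_{ij}\prec(i-j-1,-1)$. In the same way, a steerable level is wide exactly when $\pi_{j+1,j}\ne(0,0)$.

A \emph{face point} of level $j$ is a point $P=(t^*,\bar x_j^*)$ with $(t^*,\bar x_{j-1}^*)\in D_{j-1}$ and $\delta_j=0$. Write $I(P)=(-\Psi_{j+1}^-(P),\Psi_{j+1}^+(P))$. At a narrow level, this interval is bounded by (\ref{lp}).

\textit{Lemma 3:} Let the constraints be of log-power type. Let $P$ be a face point of a level $j<n$ that is not wide, let $v\in I(P)$, and let $c,M>0$. Let $\mathcal U$ be a neighbourhood of $(P,v)$ if the level is rigid, and of $\{P\}\times\overline{I(P)}$ if it is narrow. Then, for all small $\epsilon>0$, no locally absolutely continuous curve in $\Omega$ on an interval $[t_1,\infty)$ has all of the following properties.
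\begin{enumerate}[i)]
\item $|\dot x_l|\le M(|x_{l+1}|+\langle x\rangle_l^{\,l})$ a.e., for $l<n$.
\item $\dot\delta_j\le-c$ at a.e.\ time at which $(t,\bar x_{j+1})\in\mathcal U$.
\item $(t_1,\bar x_{j+1}(t_1))$ is within $\epsilon$ of $(P,v)$, and $|x_l(t_1)|\le1$ for $j+2\le l<n$.
\end{enumerate}

\textit{Proof:} Suppose such a curve exists, and write $\delta=\delta_j$. Then $\delta(t_1)=O(\epsilon)$.

Let the level be narrow. While $(t,\bar x_j)$ is in a fixed small neighbourhood of $P$, every admissible $x_{j+1}$ gives a point of $\mathcal U$, and $\bar x_j$ has bounded speed. So $\delta$ reaches zero in time $O(\epsilon)$, before that neighbourhood can be left. This is a contradiction.

Let the level be rigid, and let $m\ge j+2$ be the least index with $\pi_{mj}\prec(m-j-1,-1)$. Put $\phi_k(\delta)=\delta^{-k}\log^{-q}(1/\delta)$, where $q>1$ is so close to 1 that $\omega_{mj}=O(\phi_{m-j-1})$. By minimality of $m$,
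\begin{equation}\label{small}
\phi_{l-j-1}=o(\omega_{lj})\quad\text{as }\delta\to0,\qquad j+2\le l<m .
\end{equation}
Shrink $\mathcal U$ to a compact neighbourhood on which $\delta\le1/2$ and the margins $\delta_l$, $l\le j+1$, $l\ne j$, are bounded away from zero. By (\ref{lp}) there is $a_m>0$ such that $\Psi_m^\pm\le a_m\phi_{m-j-1}(\delta)$ at all points of $\Omega$ with $(t,\bar x_{j+1})\in\mathcal U$ and $\delta_l\ge\psi_0/2$ for $j+2\le l<m$. Put $a_l=8Ma_{l+1}/c$ for $l<m$.

Let $[t_1,T]$ be the maximal interval on which
\begin{equation}\label{boot}
(t,\bar x_{j+1})\in\mathcal U,\qquad|x_l|\le a_l\phi_{l-j-1}(\delta)\quad(j+2\le l<m).
\end{equation}
For small $\epsilon$ these conditions hold at $t_1$. By ii), $\delta$ decreases on the interval and $T-t_1=O(\epsilon)$. By (\ref{small}) and (\ref{lp}), $|x_l|\le\Psi_l^\pm/2$ there for $j+2\le l<m$, so $\delta_l\ge\psi_0/2$. Hence the bound in (\ref{boot}) also holds for $l=m$.

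For $j+1\le l<m$, (\ref{boot}) gives $\langle x\rangle_l=O(\delta^{-(l-j-1)/(l-1)})$. Since $l(l-j-1)/(l-1)<l-j$, it follows that $\langle x\rangle_l^{\,l}=o(\phi_{l-j})$. Thus, for small $\epsilon$, $|\dot x_l|\le2Ma_{l+1}\phi_{l-j}(\delta)$. With ii), this gives
\begin{equation}\label{int}
|x_l(t)-x_l(t_1)|\le\frac{2Ma_{l+1}}{c}\int_{\delta(t)}^{\delta(t_1)}\phi_{l-j}(s)\,ds .
\end{equation}
For $k\ge2$ and small $s$, $-\phi_{k-1}'(s)\ge\phi_k(s)/2$. So for $l\ge j+2$, (\ref{int}) yields
\[
|x_l|\le1+\tfrac12a_l\phi_{l-j-1}(\delta)<a_l\phi_{l-j-1}(\delta).
\]
For $l=j+1$, the right side of (\ref{int}) tends to zero with $\epsilon$, because $\phi_1$ is integrable at 0. Finally, $(t,\bar x_j)$ moves by $O(\epsilon)$. Hence at time $T$ the curve lies over the interior of $\mathcal U$, and the inequalities in (\ref{boot}) are strict. Since $\delta(T)>0$, this contradicts the maximality of $T$. \eop

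\noindent\textbf{Theorem 2:} For constraints of log-power type, the following are equivalent.
\begin{enumerate}[a)]
\item Every level is wide. That is, $\pi_{j+1,j}\succ(0,0)$ for all $j<n$, and $\pi_{ij}\succeq(i-j-1,-1)$ whenever $i\ge j+2$.
\item The feedback (\ref{u}) achieves i)--iii) of Theorem~1 from every point of $\Omega$, for every plant satisfying Assumption~2.
\item Some single point of $\Omega$ is feasible for all chains
\begin{equation}\label{chain}
\dot x_i=\beta x_{i+1}+d_i(t),\quad i\in\N_n,
\end{equation}
with $0<\beta\le1$ and smooth, compactly supported $d_i$.
\end{enumerate}

\noindent\textbf{Proof.} Theorem~1 shows that a) implies b). The chains satisfy Assumption~2, so b) implies c). Now suppose that level $j$ is not wide, and take any $(t_0,x_0)\in\Omega$. We construct a chain for which this point is infeasible.

The slice of $\Omega$ at time $t_0$ is open. It is also connected, since $x_n,\dots,x_1$ can be moved to zero in turn. Traversing a smooth path in this slice quickly enough gives a smooth curve $x^*(t)$ in $\Omega$ that starts at $x_0$ and comes to rest at 0.

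Continue this curve by raising $x_j^*$ along a steep smooth ramp, with the other coordinates zero. For a steep enough ramp, the first contact with $\Psi_j^+(t,0)$, at a time $T$, is transversal. Extend $x^*$ so that $d=\dot x^*$ is smooth and compactly supported, and use this $d$ in (\ref{chain}).

Let $P=(T,\bar x_j^*(T))$ and $v=0$. For $\beta=0$, $E_j^+$ is independent of $x_{j+1}$ and negative at $P$. So $E_j^+\le-c<0$ and $\delta_j=\delta_j^+$ on a bounded set $\mathcal U$ as in Lemma~3, for all small $\beta$. That lemma, with $M=1+\sup|d|$, provides an $\epsilon\in(0,1)$ independent of $\beta$.

Choose $t_1<T$ with $(t_1,x^*(t_1))$ within $\epsilon/2$ of $(T,x^*(T))$. The graph of $\bar x_{n-1}^*$ over $[t_0,t_1]$ is compact in $D_{n-1}$, so $\Psi_n^\pm$ is bounded near it. For any solution from $(t_0,x_0)$ that stays in $\Omega$,
\[
|\dot x_i-\dot x_i^*|=\beta|x_{i+1}|=O(\beta),\qquad i<n,
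\]
as long as it is near that graph, whatever the input. Hence $|\bar x_{n-1}(t_1)-\bar x_{n-1}^*(t_1)|=O(\beta)$. For small $\beta$, Lemma~3 shows that the solution cannot stay in $\Omega$. \eop

\noindent\textbf{Theorem 3:} Let the constraints be of log-power type, and let the plant satisfy Assumption~2. For each $j<n$, let $F_j$ be continuous and let $\sigma_jF_j$ be nondecreasing in $x_{j+1}$.
\begin{enumerate}[i)]
\item Suppose every point of $\Omega$ is feasible, and let $P$ be a face point with $\delta_j^\pm=0$. If level $j$ is rigid, then $E_j^\pm(P,v)\ge0$ for all $v\in I(P)$. If it is narrow, then $E_j^\pm(P,v)\ge0$ at the endpoint $v$ of $I(P)$ where $\delta_{j+1}^{\mp\sigma_j}=0$.
\item Suppose all $\Psi_i^\pm$ are bounded and each $E_j^\pm$ is uniformly continuous on $D_{j+1}$. Then Assumption~3 holds for some $M$ if and only if there is $\bar d>0$ such that every point of $\Omega$ is feasible for every plant $F+d$ with constant $|d|\le\bar d$. In that case the feedback (\ref{u}) achieves i)--iii) of Theorem~1.
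\end{enumerate}

\noindent\textbf{Proof i).} Suppose the inequality fails. At a narrow level, (\ref{E}) and monotonicity then make $E_j^\pm(P,\cdot)$ negative on all of $\overline{I(P)}$, and we take $v=0$. At a rigid level, we take a $v$ at which it fails. In both cases, continuity gives $E_j^\pm\le-c<0$ on a set $\mathcal U$ as in Lemma~3. For small $\epsilon$, the point $(t^*,\bar x_{j-1}^*,x_j^*\mp\epsilon/2,v,0,\dots,0)$ lies in $\Omega$, and it is infeasible by that lemma.

\noindent\textbf{Proof ii).} Let Assumption~3 hold. The derivatives of the bounds are bounded on $\Omega$, so adding $d$ changes $E_j^\pm$ by $O(|d|)$. For small $d$, Assumptions 2 and 3 therefore hold for $F+d$ with $2M$ in place of $M$. Theorem~1 gives feasibility.

Conversely, apply i) with $d_j=\pm\bar d$ and all other $d_l=0$. This gives $E_j^\pm\ge\bar d$ at the points $(P,v)$ listed in i). Take a point that satisfies a premise of Assumption~3. Move $x_j$ onto its bound, and then move $x_{j+1}$ into $I(P)$ or to the relevant endpoint. Since $\Psi_{j+1}^\pm$ is Lipschitz, we reach a listed point at distance $O(1/M)$, and that point lies in the closure of $D_{j+1}$. By uniform continuity, $E_j^\pm\ge\bar d/2\ge1/M$ at the original point when $M$ is large. \eop

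\section{Examples and discussion}
The examples are analytic, and no simulation is used.

\textit{Example 1 (a feasibility condition is needed):} Let $\dot x_1=\beta x_2+d$ and $\dot x_2=u$, with constants $\beta\ne0$ and $d$, and with constant bounds $|x_i|<\Psi_i$. This plant satisfies the three assumptions of \cite{mv}. If $|d|>|\beta|\Psi_2$, then $\dot x_1$ has a fixed sign and is bounded away from zero while $|x_2|<\Psi_2$. No input meets the constraints from any initial state, so part ii) of \cite[Theorem~1]{mv} fails.

If $|d|<|\beta|\Psi_2$, then Assumption~3 holds at the narrow level 1. The single law (\ref{u}) therefore handles all such pairs $(\beta,d)$.

\textit{Example 2 (the critical exponent):} Take the constraints
\[
|x_1|<1,\qquad|x_2|<1,\qquad|x_3|<(1-x_1^2)_+^{-p},\qquad p>0 .
\]
Consider the plants $\dot x_i=\beta_ix_{i+1}+d_i(t)$, $i\in\N_3$, with continuous $d_i$ and $\sup|d_i|<|\beta_i|$. For $p\ge1$ both levels are narrow and Assumption~3 holds. Then (\ref{u}) succeeds for all these plants, from all admissible states.

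For $p<1$ level 1 is rigid, and $E_1^+=-\beta_1x_2-d_1$ is negative for some admissible $x_2$. By Theorem~3, each of these plants then has infeasible points in $\Omega$.

\textit{Example 3 (the growth restriction):} For $i=2$, (\ref{a2}) permits every exponent below 2. No exponent above 2 can be permitted. Let $p>0$, and take the symmetric bounds $\Psi_1=1$, $\Psi_2=2\delta_1^{-p}$ and $\Psi_3=1/\delta_1+1/\delta_2$, with value $\infty$ where a margin is not positive. Both levels are wide. Consider
\[
\dot x_1=x_2,\qquad\dot x_2=(p+2)|x_2|^{2+1/p}+x_3,\qquad\dot x_3=u .
\]
On the curve $x_2=\delta_1^{-p}$, $x_1\ge0$, admissibility gives $|x_3|<2x_2^{2+1/p}$. Hence $\dot x_2>px_2^{2+1/p}=\frac{d}{dt}\delta_1^{-p}$ there. An admissible solution from $(0,3/2,0)$ therefore stays above the curve, so $\dot x_1\ge1$. This point is infeasible.

\textit{Example 4 (the initial states):} In Theorem~3 ii), feasibility of all points cannot be replaced by feasibility of one given point, whatever causal controller is used. Let $|x_1|,|x_2|<1$, $x(0)=0$, $\dot x_2=u$ and $\dot x_1=x_2\pm d(t)$. Here $d$ is smooth, $0\le d\le2$, $d=2$ on $[2.01,3.1]$, and $d=0$ outside $[2,3.11]$.

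For either sign the origin is robustly feasible: reach $x(2)=\mp(0.5,0.9)$, hold $x_2$ until time $3.11$, and then bring $x_1$ to rest. However, $\pm x_1$ grows by more than 1 on $[2,3.1]$ along every admissible solution. So the sign $+$ requires $x_1(2)<0$, and the sign $-$ requires $x_1(2)>0$. The two plants agree up to time 2, so no causal controller serves both.

\section{Conclusion}
Under Assumptions 1--3, one static feedback enforces pure state constraints and prescribed tracking accuracy on unknown pure feedback systems with unknown control directions. For log-power bounds, Theorem~2 identifies exactly the constraints for which no feasibility condition on the plant is needed. For bounded $C^1$ constraints and the plants of Theorem~3 ii), the same feedback succeeds whenever all admissible states are robustly feasible.

The gains are large and have not been optimized, and the closed-loop bounds depend on the initial margins. The input is unconstrained. Necessity beyond log-power bounds, and constraints whose sections in $x_i$ are not intervals, are not treated here.

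\end{document}
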